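# A SHORT PROOF OF THE LONG TIME ACCURACY OF APPROXIMATE FILTERS FOR REFLECTING DIFFUSIONS IN RANDOM ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary, symmetric, uniformly elliptic diffusion reflects in a cube and moves in an unknown continuous potential. It is observed at equally spaced times through a continuous sensor with independent Gaussian noise. Kouritzin, Sun and Xiong (2004) considered the filter built from a uniformly consistent estimator of the potential. Their main theorem says that its time averaged squared distance from the optimal filter tends to zero. We give a short proof based on Nash's inequality and a resolvent estimate. It also shows that the expected total variation distance tends to zero when time and the index of the estimator tend to infinity, at any relative speed. For one-to-one sensors we include a short construction of the estimator.

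**Keywords and phrases:** Nonlinear filtering, reflecting diffusion, random environment, nonparametric estimation, model robustness, Nash inequality.

**AMS subject classification (2020):** Primary, 60G35; Secondary, 62M20.

## 1 Introduction

This article concerns the filtering of a reflecting diffusion whose environment has to be learned from the observations. The model is that of Kouritzin, Sun and Xiong (2004), cited below as KSX. The signal lives in the closure of $D=(0,1)^d$ and formally obeys

$$dX_t=\Big(-\frac12a\nabla W+c\Big)(X_t)dt+\sigma_1(X_t)dB_t+\chi_{\partial D}(X_t)(a\mathbf n)(X_t)d\xi_t. \tag{1.1}$$

Here $B$ is a Brownian motion, $a=\sigma_1\sigma_1^T$ is measurable and uniformly elliptic, $c_i=\frac12\sum_j\partial_ja_{ij}$, $\mathbf n$ is the inward normal, and $\xi$ is the boundary local time. The realized environment $W$ is only continuous, so (1.1) is interpreted through a Dirichlet form. The signal starts in equilibrium, and at the times $t_j=j\varepsilon$ one records

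$$Y_j=h(X_{t_j})+V_j, \tag{1.2}$$

where $h$ is continuous and the $V_j$ are i.i.d. nondegenerate $N(0,\sigma_2)$ vectors independent of $X$.

KSX estimate $W$, uniformly and up to a constant, by a function $\Theta_n$ of $Y_1,\dots,Y_n$, and run the filter with $\Theta_n$ in place of $W$. Their main theorem says that the squared distance from the optimal filter, averaged over $N_n$ steps, tends to zero in probability when $n/N_n\to0$. Their proof adapts the occupation measure method of Budhiraja and Kushner (1999, 2000). It requires tightness of random measures on a path space, identification of their limits, and uniqueness of the invariant law of the signal-filter pair. It also uses a semigroup identity that fails for nonconstant $W$ (see Remark 2). We know of no other published proof of the theorem.

There is, however, a large literature on filters with an incorrect transition kernel. Le Gland and Oudjane (2004) and Papavasiliou (2006) obtain time-uniform bounds when the one-step kernel is mixing. Ekren and Nadtochiy (2024) prove time-uniform robustness for continuously observed diffusions on a torus with $C^1$ coefficients. González, Akyildiz, Crisan and Míguez (2026) work under a joint contraction condition on prediction and updating. Del Moral and Gerber (2026) assume, among other things, a local minorization, and compare two models through a one-step total variation error that is uniform in the starting point. For our rough coefficients, the usual way to obtain one-step minorization or such pointwise closeness is through the lower heat kernel bounds and Hölder estimates of De Giorgi–Nash–Moser theory.

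Our proof needs neither those estimates nor occupation measures. To compare the two filters at time $j$, we restart both from the stationary law of the signal, a fixed number of steps before $j$. A large time estimate on the semigroup shows that restarting costs little. Since the restarted filters begin from the stationary law, closeness of the transition operators in $L^2$ is enough to compare them. Both bounds hold path by path for all potentials near $W$, so the dependence of $\Theta_n$ on the observations needs no separate treatment.

The individual tools are classical, and our contribution is this way of combining them. Deducing time-uniform convergence from forgetting and finite horizon convergence is an idea found in Del Moral and Guionnet (2001). Our forgetting step is a Doeblin form of the oscillation inequality of Hopf (1963). Contraction arguments of this kind were applied to filters by Atar and Zeitouni (1997) and, over blocks of observations, by Le Gland and Mevel (2000). Lemma 1 follows the argument of Nash (1958) [cf. Davies (1989), Section 2.4], and the end of Lemma 2 is the standard one for norm resolvent convergence [cf. Reed and Simon (1980), Theorem VIII.20]. All of these steps are proved below.

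Section 2 sets up the model, proves the large time estimate, and constructs the estimators. Section 3 defines the approximate filters and states the main result, Theorem 2, which is proved in the Appendix. The particle implementation and simulations of KSX are not considered here.

## 2 Nonparametric estimation of the environment

Fix $\varepsilon>0$, $W\in C(\overline D)$, a continuous map $h:\overline D\to\mathbb R^d$, and a measurable symmetric matrix function $a$ with $\lambda^{-1}I\le a\le\lambda I$. Write $\langle\nu,f\rangle=\int f\,d\nu$. For $U\in C(\overline D)$, let $\mu_U$ be the probability measure on $D$ proportional to $e^{-U}dx$, and consider on $L^2(\mu_U)$ the Dirichlet form

$$\mathcal E_U(u,v)=\frac12\int_D\nabla u^Ta\nabla v\,d\mu_U,\qquad u,v\in H^{1,2}(D).$$

Let $L_U$ be its generator and $(T^U_t)$ its semigroup, and put $K_U=T^U_\varepsilon$. Each $T^U_t$ is self-adjoint, preserves positivity, fixes constants, and contracts $L^p(\mu_U)$ for $p=1,2,\infty$. Adding a constant to $U$ changes none of these objects.

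As in KSX, the signal $X$ is the diffusion associated with $\mathcal E_W$, with initial law $\mu_W$. We write $P$ and $E$ for probability and expectation with $W$ held fixed. Inequalities between functions on $D$ are understood almost everywhere.

Set $\mathcal U_\delta=\{U\in C(\overline D):\|U-W\|_\infty\le\delta\}$. The letter $C$ denotes positive constants depending only on $d,\lambda,\varepsilon$ and $\|W\|_\infty$. For $U\in\mathcal U_1$, the density of $\mu_U$ lies between $C^{-1}$ and $C$.

**Lemma 1.** *For $U\in\mathcal U_1$, $t>0$ and $f\in L^\infty(D)$,*

$$\|T_t^Uf-\langle\mu_U,f\rangle\|_\infty\le Ct^{-d/2}\langle\mu_U,|f|\rangle .$$

**Proof.** The Nash and Poincaré inequalities on the cube state that, for $u\in H^{1,2}(D)$,

$$\|u\|_2^{2+4/d}\le C\big(\|\nabla u\|_2^2+\|u\|_2^2\big)\|u\|_1^{4/d},\qquad \min_{z\in\mathbb R}\|u-z\|_2\le C\|\nabla u\|_2 .$$

Passing from Lebesgue measure to $\mu_U$ only changes the constants, so we take all norms with respect to $\mu_U$. If $\langle\mu_U,u\rangle=0$, the minimum is attained at $z=0$, and ellipticity gives

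$$\|u\|_2^{2+4/d}\le C\,\mathcal E_U(u,u)\,\|u\|_1^{4/d}.$$

Let $S_tf=T^U_tf-\langle\mu_U,f\rangle$ and $y(t)=\|S_tf\|_2^2$, where $\|f\|_1=1$. Since $S_tf$ has mean zero and $\|S_tf\|_1\le2$,

$$y'=-2\mathcal E_U(S_tf,S_tf)\le-C^{-1}y^{1+2/d}.$$

Thus $(y^{-2/d})'\ge C^{-1}$ as long as $y>0$, whence $y(t)\le Ct^{-d/2}$. For arbitrary bounded $f$ and $g$, symmetry and the Cauchy–Schwarz inequality now give

$$|\langle\mu_U,gS_tf\rangle|=|\langle\mu_U,(S_{t/2}g)(S_{t/2}f)\rangle|\le Ct^{-d/2}\|f\|_1\|g\|_1 .$$

Take the supremum over $g$ with $\|g\|_1\le1$. ∎

The next result contains Theorem 1 of KSX, without their conditions on the Jacobian of $h$. It supplies estimators to which Theorem 2 applies, but is not used in the proof of that theorem.

**Theorem 1.** *Assume that $h$ is one-to-one and that $W$ has period 1 in each coordinate. Put $O_0=\ln\int_De^{-W}dx$. There are 1-periodic smooth functions $\Theta_n$, computed from $Y_1,\dots,Y_n$, $h$ and $\sigma_2$ alone, such that*

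$$\|\Theta_n-(W+O_0)\|_\infty\to0\quad\text{in probability}.$$

**Proof.** For bounded continuous $q:\mathbb R^d\to\mathbb C$, let $Gq(x)=E\,q(h(x)+V_1)$. If $j<j'$, the covariance of $q(Y_j)$ and $q(Y_{j'})$ equals that of $Gq(X_{t_j})$ and $Gq(X_{t_{j'}})$. By Lemma 1, its modulus is at most $C\|q\|_\infty^2(j'-j)^{-1/2}$. Summing the covariances gives

$$E\Big|\frac1n\sum_{j=1}^nq(Y_j)-\langle\mu_W,Gq\rangle\Big|\le C\|q\|_\infty n^{-1/4}. \tag{2.1}$$

For $\zeta\in\mathbb R^d$, the operator $G$ sends $e^{i\zeta^Ty}$ to $e^{-\zeta^T\sigma_2\zeta/2}e^{i\zeta^Th(x)}$. These images span an algebra that contains the constants, is closed under conjugation, and separates points because $h$ is one-to-one. By the Stone–Weierstrass theorem, the range of $G$ is dense in $C(\overline D;\mathbb C)$.

Let $e_k(x)=e^{2\pi ik^Tx}$. The density $\rho=e^{-(W+O_0)}$ of $\mu_W$ is continuous and periodic, so it is the uniform limit of its Fejér means

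$$\rho_l=\sum_{k\in\{-l,\dots,l\}^d}w_{l,k}\langle\mu_W,e_{-k}\rangle e_k,\qquad w_{l,k}=\prod_{u=1}^d\Big(1-\frac{|k_u|}{l+1}\Big).$$

For the same indices $k$, choose $q_{l,k}$ with $\|Gq_{l,k}-e_{-k}\|_\infty\le(2l+1)^{-d-1}$, and set

$$A_l=\sum_k\|q_{l,k}\|_\infty,\qquad \Lambda_{l,n}=\sum_kw_{l,k}\Big(\frac1n\sum_{j=1}^nq_{l,k}(Y_j)\Big)e_k .$$

By (2.1),

$$E\|\Lambda_{l,n}-\rho_l\|_\infty\le CA_ln^{-1/4}+(2l+1)^{-1}.$$

Let $l_n$ be the largest $l\le n$ with $A_l\le n^{1/8}$, or $1$ if there is none. Then $l_n\to\infty$ and $E\|\Lambda_{l_n,n}-\rho\|_\infty\to0$. As $\rho$ is bounded away from zero,

$$\Theta_n=-\tfrac12\ln\big(|\Lambda_{l_n,n}|^2+n^{-1}\big)$$

has the required properties. ∎

**Remark 1.** Periodicity of $W$ serves only to make $\Theta_n$ 1-periodic. For any continuous $W$, the function $\rho(|x_1|,\dots,|x_d|)$ on $[-1,1]^d$ has a continuous 2-periodic extension, with Fourier coefficients $\langle\mu_W,\prod_u\cos(\pi k_ux_u)\rangle$. Using its Fejér means in the proof gives smooth, uniformly consistent estimators of $W+O_0$.

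## 3 Approximate filters over long time intervals

Let $\{\Theta_n\}$ be any $C^\infty(\overline D)$-valued random variables such that, for some constant $O$,

$$\|\Theta_n-(W+O)\|_\infty\to0\quad\text{in probability}. \tag{3.1}$$

They may depend on the observations in any way. Put

$$\varsigma_j(x)=\exp\Big\{h^T(x)\sigma_2^{-1}Y_j-\tfrac12h^T(x)\sigma_2^{-1}h(x)\Big\}.$$

The optimal filter $\Pi_j$ is the conditional law of $X_{t_j}$ given $Y_1,\dots,Y_j$. We have $\Pi_0=\mu_W$, and Bayes' formula gives the first recursion below. The second defines the approximate filter:

$$\langle\Pi_j,\phi\rangle=\frac{\langle\Pi_{j-1},K_W(\varsigma_j\phi)\rangle}{\langle\Pi_{j-1},K_W\varsigma_j\rangle},\qquad
\langle\Pi^n_j,\phi\rangle=\frac{\langle\Pi^n_{j-1},K_{\Theta_n}(\varsigma_j\phi)\rangle}{\langle\Pi^n_{j-1},K_{\Theta_n}\varsigma_j\rangle}. \tag{3.2}$$

These are Equations (3.3) and (3.4) of KSX in operator notation, since $K_{\Theta_n}$ is the time $\varepsilon$ transition operator for (1.1) with $\Theta_n$ frozen in place of $W$.

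The initial law $\Pi_0^n$ is arbitrary and may be random. If it has a density, then so does every $\Pi^n_j$. Otherwise the first step requires a transition function defined at every point, and we take the strong Feller version, as KSX do. For a Lebesgue null set $A$, the function $K_{\Theta_n}(\varsigma_1\chi_A)$ is then continuous and zero almost everywhere, hence zero. In either case $\Pi_j^n$, like $\Pi_j$, is absolutely continuous for $j\ge1$.

Write $\|\nu\|_{TV}=\sup\{|\langle\nu,\phi\rangle|:\phi\in C(\overline D),\ \|\phi\|_\infty\le1\}$.

**Theorem 2.** *In the model of Section 2, assume (3.1) and define the filters by (3.2). Then*

$$\lim_{n,j\to\infty}E\|\Pi_j^n-\Pi_j\|_{TV}=0. \tag{3.3}$$

*Moreover, for every $\phi\in C(\overline D)$ and all positive integers $N_n\to\infty$,*

$$\frac1{N_n}\sum_{j=1}^{N_n}\big[\langle\Pi_j^n,\phi\rangle-\langle\Pi_j,\phi\rangle\big]^2\to0 \tag{3.4}$$

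*in $L^1(P)$, and hence in probability.*

Theorem 2 of KSX is (3.4), in probability, for sequences with $n/N_n\to0$.

**Remark 2.** KSX derive both the forgetting property and the convergence of the approximate dynamics with the help of their Equation (2.2). In our notation it reads $T_t^Wf=e^{W/2}T^0_t(e^{-W/2}f)$. Taking $f=1$ would make $e^{-W/2}$ invariant under $(T^0_t)$, and therefore constant, by Lemma 1 for the zero potential. So the identity holds only for constant $W$. Lemmas 1 and 2 replace these two uses of it.

## Appendix: Proof of Theorem 2

We first show that $K_U$ depends continuously on $U$. Let $\|\cdot\|$ be the operator norm on $L^2(\mu_W)$.

**Lemma 2.** *The quantity $\omega(\delta)=\sup_{U\in\mathcal U_\delta}\|K_U-K_W\|$ tends to zero as $\delta\downarrow0$.*

**Proof.** Let $U\in\mathcal U_\delta$ with $\delta\le1$, and let $R_U=(1-L_U)^{-1}$. For $f\in L^2(D)$, the function $u=R_Uf$ satisfies

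$$\int_D\Big[\tfrac12\nabla u^Ta\nabla w+(u-f)w\Big]e^{-U}dx=0,\qquad w\in H^{1,2}(D).$$

The function $v=R_Wf$ satisfies the same equation with weight $e^{-W}$, and testing it with $w=v$ gives $\|v\|_{H^{1,2}}\le C\|f\|_2$. Testing both equations with $w=u-v$ gives

$$\int_D\Big[\tfrac12\nabla w^Ta\nabla w+w^2\Big]e^{-U}dx=\int_D\Big[\tfrac12\nabla v^Ta\nabla w+(v-f)w\Big](e^{-W}-e^{-U})\,dx .$$

Hence $\|w\|_{H^{1,2}}^2\le C\delta\|f\|_2\|w\|_{H^{1,2}}$, and so $\|R_U-R_W\|\le C\delta$.

On $L^2(\mu_U)$, the operator $R_U$ is self-adjoint with spectrum in $[0,1]$. Also $K_U=\psi(R_U)$ for the continuous function given by $\psi(z)=e^{\varepsilon(1-1/z)}$ and $\psi(0)=0$. The spectral theorem and the equivalence of the $L^2$ norms give, for every polynomial $p$,

$$\|K_U-K_W\|\le C\max_{[0,1]}|\psi-p|+\|p(R_U)-p(R_W)\| .$$

For fixed $p$, the last term is $O(\delta)$ uniformly in $U\in\mathcal U_\delta$. The first term can be made arbitrarily small by the Weierstrass theorem. ∎

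**Proof of Theorem 2.** The recursions (3.2) are unchanged if $\varsigma_i$ is replaced by $g_i=\varsigma_i/\max\varsigma_i$. Since $h$ is bounded and $|Y_i|\le\|h\|_\infty+|V_i|$, there is a constant $b>0$, depending only on $h$ and $\sigma_2$, such that

$$\gamma_i:=e^{-b(1+|V_i|)}\le g_i\le1. \tag{A.1}$$

By Lemma 1, there is an integer $r\ge1$ such that

$$\tfrac12\langle\mu_U,f\rangle\le K_U^rf\le\tfrac32\langle\mu_U,f\rangle,\qquad U\in\mathcal U_1,\quad 0\le f\in L^\infty(D). \tag{A.2}$$

Fix integers $m\ge1$ and $j>mr$, and put $s=j-mr$. Fix also $\delta\in(0,1]$, a function $\phi\in C(\overline D)$ with $\|\phi\|_\infty\le1$, and a realization of the signal and the noise. For $U\in\mathcal U_\delta$ and an absolutely continuous probability measure $\nu$, define

$$Q_i^Uf=K_U(g_if),\qquad M^U=Q^U_{s+1}\cdots Q^U_j,\qquad F^U(\nu)=\frac{\langle\nu,M^U\phi\rangle}{\langle\nu,M^U1\rangle}\in[-1,1].$$

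Iterating (3.2) gives

$$\langle\Pi_j,\phi\rangle=F^W(\Pi_s),\qquad \langle\Pi^n_j,\phi\rangle=F^{\Theta_n-O}(\Pi^n_s)\quad\text{if }\Theta_n-O\in\mathcal U_\delta. \tag{A.3}$$

Split $\{s+1,\dots,j\}$ into $m$ consecutive blocks of length $r$, and factor $M^U=M_1^U\cdots M^U_m$ accordingly. Let $\Gamma_k$ be the product of the $\gamma_i$ over the $k$th block.

*Step 1: Changing the initial law.* For bounded $f\ge0$, (A.1) gives $\Gamma_kK_U^rf\le M_k^Uf\le K_U^rf$. Let $v$ lie between two positive constants; then so does $M_k^Uv$. By (A.2),

$$M^U_kf\ \ge\ \frac{\Gamma_k}2\langle\mu_U,f\rangle\ \ge\ \frac{\Gamma_k}3\,\frac{\langle\mu_U,f\rangle}{\langle\mu_U,v\rangle}\,M^U_kv .$$

Suppose that $\alpha\le u/v\le\beta$, and put $\tau=\langle\mu_U,u\rangle/\langle\mu_U,v\rangle$. Taking $f=u-\alpha v$ and $f=\beta v-u$ yields

$$\alpha+\frac{\Gamma_k}3(\tau-\alpha)\ \le\ \frac{M_k^Uu}{M_k^Uv}\ \le\ \beta-\frac{\Gamma_k}3(\beta-\tau).$$

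The new interval has length $(1-\Gamma_k/3)(\beta-\alpha)$. Start from $u=\phi$ and $v=1$, and apply this for $k=m,\dots,1$. It follows that $M^U\phi/M^U1$ takes its values in an interval of length at most $2\prod_k(1-\Gamma_k/3)$. Every $F^U(\nu)$ is a weighted average of this ratio. Therefore

$$|F^U(\nu)-F^U(\mu_W)|\le2\prod_{k=1}^m\Big(1-\frac{\Gamma_k}3\Big). \tag{A.4}$$

*Step 2: Changing the potential.* In the telescoping sum

$$M^U-M^W=\sum_{i=s+1}^jQ^W_{s+1}\cdots Q^W_{i-1}\,(Q_i^U-Q_i^W)\,Q^U_{i+1}\cdots Q^U_j ,$$

the factors on the right contract $L^\infty(D)$, those on the left contract $L^2(\mu_W)$, and $\|Q_i^U-Q_i^W\|\le\omega(\delta)$. Hence

$$|\langle\mu_W,(M^U-M^W)f\rangle|\le mr\,\omega(\delta)\|f\|_\infty .$$

Take $f=\phi-F^U(\mu_W)$, for which $\|f\|_\infty\le2$ and $\langle\mu_W,M^Uf\rangle=0$. Since $M^W1\ge\Gamma_1\cdots\Gamma_m$,

$$|F^W(\mu_W)-F^U(\mu_W)|=\frac{|\langle\mu_W,M^Wf\rangle|}{\langle\mu_W,M^W1\rangle}\le\frac{2mr\,\omega(\delta)}{\Gamma_1\cdots\Gamma_m}. \tag{A.5}$$

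*Step 3: Taking expectations.* The bounds (A.4) and (A.5) hold for all $U\in\mathcal U_\delta$ at once. On the event $\{\Theta_n-O\in\mathcal U_\delta\}$, combine (A.3) with (A.4), for both $W$ and $\Theta_n-O$, and with (A.5). Taking the supremum over $\phi$ gives

$$\|\Pi_j^n-\Pi_j\|_{TV}\le4\prod_{k=1}^m\Big(1-\frac{\Gamma_k}3\Big)+\frac{2mr\,\omega(\delta)}{\Gamma_1\cdots\Gamma_m}.$$

Off this event, the distance is at most $2$. The only random quantities on the right are the $\Gamma_k$, which are i.i.d. Put $\theta=1-\frac13(E\gamma_1)^r<1$ and $\kappa=(E[\gamma_1^{-1}])^r$, which is finite because $V_1$ is Gaussian. Then

$$\sup_{j>mr}E\|\Pi_j^n-\Pi_j\|_{TV}\le4\theta^m+2mr\,\kappa^m\omega(\delta)+2P\big(\|\Theta_n-(W+O)\|_\infty>\delta\big).$$

Let $n\to\infty$ and then $\delta\downarrow0$. By (3.1) and Lemma 2,

$$\limsup_{n\to\infty}\ \sup_{j>mr}E\|\Pi_j^n-\Pi_j\|_{TV}\le4\theta^m .$$

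As $m$ is arbitrary, (3.3) follows. Finally, the expectation of the average in (3.4) is at most

$$\|\phi\|_\infty^2\Big(\frac{4mr}{N_n}+2\sup_{j>mr}E\|\Pi_j^n-\Pi_j\|_{TV}\Big).$$

Letting $n\to\infty$ and then $m\to\infty$ proves (3.4). ∎
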